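# The Optimal Regret Exponent for Price-Making Bidders in Network-Constrained FTR Auctions with Bounded Price Density

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study repeated bidding for financial transmission rights (FTRs) by a participant whose bids move the clearing prices. Rival bids and transmission limits are unknown, and the bidder observes only its position, the prices and the revenues. Suppose that prices and revenues are bounded and lie in a known space of dimension $d\ge2$, and that the prices obtained by reference linear bids have a bounded density. For a fixed set of paths and portfolios of $K\ge d$ price–quantity blocks, we prove that the minimax regret over $N$ auctions is $N^{d/(d+1)}$ up to logarithmic factors. The exponent does not depend on $K$ or on the numbers of paths, rivals and constraints. The upper bound allows nonstationary markets. It uses occasional probe bids whose volume may exceed that of the benchmark by a factor depending only on $d$. The lower bound covers such policies and holds for i.i.d. auctions cleared by linear programs. Without the density condition, regret can be linear. In i.i.d. markets, the same upper bound holds for joint selection of prices and quantities under a conditional value at risk objective.**

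***Index Terms*—Financial transmission rights, online learning, price-maker, minimax regret, conditional value at risk.**

## I. Introduction

### A. Background

An FTR pays the congestion rent between two nodes of a power network [2]. The independent system operator (ISO) sells all FTRs together, subject to a simultaneous feasibility test (SFT). Because paths share lines, a bid on one path changes the awards and prices on the others.

Strategic bidding in this auction is a bilevel program [3]. Chen et al. [1] point out that a bidder cannot write this program down, since it knows neither the network model nor its rivals' bids. They propose to learn from clearing outcomes instead. To do so, they assume that the bidder is a price-taker, omit the SFT, and learn each bid price separately. Quantities are chosen afterwards by minimizing conditional value at risk (CVaR).

This leaves open the question behind their approach. Can the strategic problem itself be solved from clearing outcomes, and at what cost?

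### B. Related Work

Regret bounds for bidders with no price impact appear in [1], [5], [6]. Price impact has been treated for multi-unit auctions of a single good [7], [8], where [8] obtains regret of order $N^{2/3}$ for a fixed number of units. Potfer, Wan and Gruet [9] treat a market with transfer limits by reducing it to the single-good case. Their reduction is for a bidder located in one zone.

For general electricity auctions, [10] and [11] apply no-regret algorithms to a finite list of bids. Karaca et al. [10] also use side information, but rely on a heuristic when general market constraints are present. Singhal et al. [12] model a price-maker as a Lipschitz bandit. With $K$ price–quantity blocks there are $2K$ parameters. Even if profit is Lipschitz in them, the worst-case guarantee of such methods has order $N^{(2K+1)/(2K+2)}$. This includes the tree search [13] on which [1] builds. We know of no earlier matching regret bounds for a price-maker bidding at several coupled locations.

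Our proofs borrow several ideas. Anderson and Philpott [14] express expected profit at one node as a line integral, and Holmberg and Philpott [15] study supply function bidding on radial networks. Estimating the payoff of all actions from random probes, through an integral identity, was used for bilateral trade in [16]. We also use Minty's parametrization [17], a forest expansion related to the all-minors matrix-tree theorem [18], and the kernel of Kronecker's degree integral.

### C. Scope and Contributions

Throughout, prices and revenues are bounded and lie in a known space of dimension $d\ge2$. The upper bounds require Assumption 1, which holds if certain clearing prices have a bounded density. They also require that probe bids somewhat larger than the benchmark bids are permitted.

1. We construct an estimator that evaluates every counterfactual portfolio, price impact included, from one clearing outcome of a random probe. Its bias is $O(\varepsilon)$ and its second moment is $O(\varepsilon^{2-d}\log(1/\varepsilon))$.
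2. We obtain regret $\tilde O(K^{1/(d+1)}N^{d/(d+1)})$ against portfolios of $K$ blocks, even if rivals adapt to past auctions (Theorem 1).
3. We prove that the exponent $d/(d+1)$ is optimal (Theorem 2) and that Assumption 1 cannot simply be dropped (Theorem 3).
4. For i.i.d. markets, we show that $\tilde O(K\varepsilon^{-d})$ probes give an $O(\varepsilon)$-optimal budget-constrained portfolio for a mean–CVaR objective with a fixed confidence level (Theorem 4).

Section II gives the model and Section III the algorithm. Section IV states the guarantees, Section V works out an example, and Section VI concludes. Proofs are in the appendices.

## II. Problem Modelling

### A. Preliminary

There are $M$ directed paths, all FTR obligations. Path $i$ has a known vector $a_i\in\mathbb R^d$ with Euclidean norm $|a_i|\le2$. Its clearing price is $a_i\cdot p$ and its unit revenue is $a_i\cdot r$, where $p,r\in\mathbb R^d$. The paths include all those between $d+1$ *hubs* $0,\dots,d$. These have vectors $e_j-e_l$, where $e_0=0$ and $e_1,\dots,e_d$ is the standard basis.

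If the bidder trades among $d+1$ nodes, this description needs no network data. If it trades among more nodes, but only a few lines with known shift factors can be congested (cf. [4]), then $d$ can be taken as the rank of those shift factors. The hubs are then nodes with affinely independent shift-factor vectors.

A *book* $\beta$ is a finite nonnegative measure on pairs $(i,b)$ of a path and a bid price $b\in[-3,3]$. An atom of mass $Q$ is a *block*, that is, a bid for quantity $Q$ at price $b$. The *volume* of a book is its total mass. Put

$$V_\beta(p)=\int(b-a_i\cdot p)^+\,d\beta(i,b).\tag{1}$$

The bidder's *position* $q\in\mathbb R^d$ is the sum of its awarded quantities times their path vectors. Let $-C(q)$ be the largest value of rival bids that pass the SFT together with $q$. We assume that $C:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, and that $|r|\le1$. After scaling, this covers every linear or convex quadratic auction whose flow constraints carry bounded violation penalties.

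The ISO fills bids above the path price, rejects those below it, and may partly fill those equal to it. A *clearing point* is therefore a pair $(q,p)$ with

$$p\in\partial C(q),\qquad -q\in\partial V_\beta(p).\tag{2}$$

These are the primal–dual solutions of the ISO's convex program, so they form a nonempty compact convex set. The ISO selects one by any measurable rule depending on $(C,\beta)$. The profit is

$$P(\beta)=(r-p)\cdot q.\tag{3}$$

### B. Clearing as a Root-Finding Problem

Let $\operatorname{prox}_f(x)$ be the minimizer of $f(z)+|z-x|^2/2$. For convex $f$, this map is the gradient of a convex function and is 1-Lipschitz. Its derivative is thus almost everywhere symmetric, with eigenvalues in $[0,1]$.

Following [17], parametrize the graph of $\partial C$ by $x=q+p$:

$$q(x)=\operatorname{prox}_C(x),\qquad p(x)=x-q(x),\qquad y(x)=q(x)-p(x).\tag{4}$$

Here $p(x)$ is the price that the linear demand curve $q=x-p$ would obtain. Write $J(x)$ for the derivative of $q(x)$.

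The second condition in (2) is equivalent to $q=D_\beta(q-p)$, where

$$D_\beta(y)=y+\operatorname{prox}_{V_\beta}(-y).\tag{5}$$

The derivative of $D_\beta$ is also symmetric with eigenvalues in $[0,1]$, and $|D_\beta|$ is at most twice the volume of $\beta$. The clearing points are the zeros of

$$u_\beta(x)=q(x)-D_\beta(y(x))=\tfrac12\big[x-g_\beta(y(x))\big],\qquad g_\beta=2D_\beta-\mathrm{id}.\tag{6}$$

Both $g_\beta$ and $y(\cdot)$ are 1-Lipschitz. Hence $u_\beta$ is monotone and 1-Lipschitz.

### C. Learning Problem

In round $n$, the bidder submits $\beta_n$, the market $(C_n,r_n)$ is realized, and the bidder observes $(q_n,p_n,r_n)$. Given the past, the market is independent of $\beta_n$. Its law may depend on the past in any way, and $r_n$ may be correlated with $C_n$.

The benchmark $\mathcal A$ is any known nonempty class of books of volume at most 1. For example, it may require one block per path and a budget $\int|b|\,d\beta\le B$. The regret over $N\ge2$ rounds is

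$$R_N=\sup_{\beta\in\mathcal A}\mathbb E\sum_{n=1}^N\big[P_n(\beta)-P_n(\beta_n)\big].\tag{7}$$

**Assumption 1.** *There is $\sigma\ge1$ such that, in every round, for all $\beta\in\mathcal A$ and $0<\delta\le1$,*

$$\mathbb E\big[\operatorname{vol}\{x:|u_\beta(x)|\le\delta\}\mid\text{past}\big]\le\sigma\delta^d.\tag{8}$$

The assumption says that, on average, few points come close to clearing. It follows from randomness in the market or from slope in the benchmark bids.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

*(a) For every $|x|\le4$, the price $p(x)$ has a density at most $\sigma_0$ given the past. Then $\mathcal A$ is arbitrary, and $\sigma$ depends only on $d,\sigma_0$.*

*(b) For all $\beta\in\mathcal A$, on the ball $|p|\le2$, the function $V_\beta$ is $\kappa^{-1}$-strongly convex and has a $\kappa$-Lipschitz gradient. Then the markets are arbitrary, and $\sigma$ depends only on $d,\kappa$.*

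*Proof.* See Appendix A.

Below, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $d$, unless stated otherwise.

## III. Online Learning Approach for Price-Making Bidders

### A. Forest Probes

Orient the edges of the complete graph on the hubs arbitrarily, and let $n_d$ be its number of forests. For a forest $F$, let $\Pi_F$ be the orthogonal projection onto the span of $\{a_i:i\in F\}$. A *probe* is the following random book.

1. Draw $F$ uniformly. Draw $v$ uniformly from $Z_F=\{v:|\Pi_Fv|\le1,\ |(I-\Pi_F)v|\le4\}$.
2. Extend $F$ to a spanning tree $T$ and write $(I-\Pi_F)v=\sum_{i\in T}z_ia_i$.
3. For $i\in T\setminus F$, bid quantity $|z_i|$ at price 3 on the path $\operatorname{sign}(z_i)a_i$.
4. For $i\in F$, bid price $a_i\cdot v$ on $a_i$ and price $-a_i\cdot v$ on $-a_i$, each for quantity $4\sqrt d$.

A probe fixes price differences inside each component of $F$ and fixes the net quantities between components. It has at most one block per directed path and volume at most $8d^{3/2}$. It need not belong to $\mathcal A$.

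For symmetric matrices $A,J$, define

$$\Delta(A,J)=\det\big[J-A(2J-I)\big]=2^{-d}\det\big[I-(2A-I)(2J-I)\big].\tag{9}$$

The second form shows that $0\le\Delta\le1$ when both matrices have eigenvalues in $[0,1]$. Let $\Omega=\{x:|q(x)|<4\}$.

**Lemma 2.** *Let $X=q+p$ be the outcome of a probe. For every bounded Borel function $f$ vanishing outside $\Omega$,*

$$\mathbb E[f(X)\mid F,C,r]=\frac1{\operatorname{vol}Z_F}\int f(x)\,\Delta(\Pi_F,J(x))\,dx.\tag{10}$$

**Lemma 3.** *There are polynomials $\lambda_F$, depending only on $d$, such that for all symmetric $A,J$,*

$$\Delta(A,J)=\sum_F\lambda_F(A)\,\Delta(\Pi_F,J).\tag{11}$$

*Proofs.* See Appendix B.

The matrix $J$ describes all own-price and cross-price impacts, and it is never observed. The two lemmas show that integrals against $\Delta(A,J)$ can nevertheless be estimated for every $A$.

### B. Counterfactual Estimator

Fix $\beta\in\mathcal A$ and $0<\varepsilon\le1/4$. Let $\omega_d$ be the volume of the unit ball, and let $\rho_t$ be the uniform density on the ball of radius $t$. Define

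$$\tilde D(y)=(1-\varepsilon)(D_\beta*\rho_\varepsilon)(y)+\frac{\varepsilon}{2}y,\tag{12}$$

$$k(u)=\frac{u}{d\,\omega_d}\Big(\max(|u|,\varepsilon)^{-d}-1\Big)\mathbf 1\{|u|\le1\}.\tag{13}$$

The field $k$ is Lipschitz and satisfies $\operatorname{div}k=\rho_\varepsilon-\rho_1$.

Let $\varphi(q,p,r)$ be a payoff that is $C^1$ in $(q,p)$, with gradients $\varphi_q,\varphi_p$. Suppose that a probe with forest $F$ returns $(q,p,r)$. Let $A$ be the derivative of $\tilde D$ at $q-p$, and set

$$\tilde u=q-\tilde D(q-p),\qquad \zeta=A\varphi_q+(A-I)\varphi_p,\qquad G=\tfrac12\big[\zeta k(\tilde u)^\top+k(\tilde u)\zeta^\top\big].$$

With $\partial_G$ denoting the derivative in $A$ in direction $G$, the estimator is

$$\hat S(\beta,\varphi)=n_d\operatorname{vol}(Z_F)\Big\{\big[\varphi\,\rho_1(\tilde u)-(\varphi_q+\varphi_p)\cdot k(\tilde u)\big]\lambda_F(A)+\partial_G\lambda_F(A)\Big\}.\tag{14}$$

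It involves only known and observed quantities.

**Lemma 4.** *Suppose Assumption 1 holds and $|\varphi|,|\varphi_q|,|\varphi_p|\lesssim1$ for $|q|\le4$ and $|p|,|r|\le1$. Let $(q^*,p^*)$ be the clearing point that $\beta$ would have obtained. Given the past,*

$$\big|\mathbb E\hat S-\mathbb E\varphi(q^*,p^*,r)\big|\lesssim\sigma\varepsilon,\qquad |\hat S|\lesssim\varepsilon^{1-d},\qquad \mathbb E\hat S^2\lesssim\sigma\varepsilon^{2-d}\log(1/\varepsilon).\tag{15}$$

*Proof.* See Appendix C.

Plain importance weighting would use $\rho_\varepsilon(\tilde u)$ and give a second moment of order $\varepsilon^{-d}$. Estimator (14) comes from integrating that expression by parts, which saves two powers of $\varepsilon$.

### C. Forest Probing Algorithm

Call $\mathcal A_\varepsilon\subseteq\mathcal A$ an *$\varepsilon$-net* if every $\beta\in\mathcal A$ has some $\beta'\in\mathcal A_\varepsilon$ with $|D_\beta-D_{\beta'}|\le\varepsilon$ on $|y|\le3$. Take a smallest such net. Let $\varphi=(r-p)\cdot q$, and let $c_d$ be a constant with $|\hat S|\le c_d\varepsilon^{1-d}$. Set $\eta=\varepsilon^d/(c_d\log(1/\varepsilon))$.

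In round $n$, the forest probing (FP) algorithm does the following.

- With probability $\varepsilon$, it submits a probe and sets $\hat g_n(\beta)=\hat S(\beta,\varphi)/\varepsilon$ for all $\beta\in\mathcal A_\varepsilon$.
- Otherwise, it submits $\beta\in\mathcal A_\varepsilon$ with probability $w_n(\beta)\propto\exp\big(\eta\sum_{m<n}\hat g_m(\beta)\big)$ and sets $\hat g_n=0$.

The algorithm does not need to know $\sigma$.

## IV. Performance Assessment

### A. Performance of the FP Algorithm

#### 1) Regret Analysis

**Theorem 1.** *Suppose Assumption 1 holds. If every book in $\mathcal A$ has at most $K$ blocks, then FP with a suitable $\varepsilon$ satisfies*

$$R_N\lesssim\sigma\big(K\log^2(MN)\big)^{\frac1{d+1}}N^{\frac d{d+1}}.\tag{16}$$

*With no limit on the number of blocks, FP with a suitable $\varepsilon$ satisfies*

$$R_N\lesssim\sigma(M\log N)^{\frac1{d+2}}N^{\frac{d+1}{d+2}}.\tag{17}$$

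*Proof.* See Appendix D.

#### 2) Lower Bounds

Let $\mathcal A_0$ consist of the books of volume at most 1 that have at most one block on each of the paths $e_1,\dots,e_d$ and no other bids.

**Theorem 2.** *Fix $d\ge2$ and $\bar Q\ge1$. There are $c,\sigma_0,N_0>0$, depending only on $d,\bar Q$, with the following property. For every $N\ge N_0$ and every policy using books of volume at most $\bar Q$, there is an i.i.d. market with polyhedral $C$ that satisfies the condition of Lemma 1(a) and gives*

$$R_N\ge cN^{\frac d{d+1}}\qquad\text{whenever }\mathcal A\supseteq\mathcal A_0.\tag{18}$$

*Proof.* See Appendix E.

Taking $\bar Q=8d^{3/2}$ shows that the exponent in (16) is optimal.

A polyhedral cost $\max_l(h_l\cdot q-f_l)$ arises, up to a constant and on the reachable positions, from a linear auction. One rival bids price 1 for a large quantity and receives $t$, and the SFT consists of the constraints $h_l\cdot q+t\le f_l+\text{const}$. In Theorem 2 the number of constraints grows with $N$. The hard instance hides one extra constraint among $\varepsilon^{-d}$ candidates. Price-elastic bids can locate it, but a winner's curse makes them costly in proportion to the information they collect.

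**Theorem 3.** *Let $d\ge2$, and let the ISO select the clearing point of least norm. For every $N$ and every policy using books of volume at most $\bar Q$, there is an i.i.d. market with polyhedral $C$, taking only two values, that gives $R_N\ge N/(8d^{3/2})$ whenever $\mathcal A\supseteq\mathcal A_0$.*

*Proof.* See Appendix F.

Some condition such as Assumption 1 is therefore needed even in stationary markets.

#### 3) Computational Complexity

Each probe round evaluates (14) once per element of the net. For $K$ blocks, the net has $(MN)^{O(K)}$ elements. The number of evaluations is thus polynomial in $M$ and $N$ for fixed $K$. We do not claim a running time polynomial in $K$.

### B. Budget-constrained Portfolio Optimization

For an i.i.d. market, a confidence level $\alpha\in[0,1)$ and a weight $\gamma\in[0,1]$, let

$$\Phi(\beta)=(1-\gamma)\,\mathbb EP(\beta)-\gamma\operatorname{CVaR}_\alpha(-P(\beta)).\tag{19}$$

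Maximizing $\Phi$ over a budget-constrained class $\mathcal A$ selects prices and quantities jointly. The cases $\gamma=0$ and $\gamma=1$ correspond to the two objectives that [1] treats in sequence.

**Theorem 4.** *Suppose the markets are i.i.d., Assumption 1 holds, and every book in $\mathcal A$ has at most $K$ blocks. From $m\ge2$ probes one can select books $\hat\beta_{\alpha,\gamma}\in\mathcal A$ such that, with probability at least $1-1/m$, simultaneously for all $\alpha,\gamma$,*

$$\sup_{\mathcal A}\Phi-\Phi(\hat\beta_{\alpha,\gamma})\lesssim\frac\sigma{1-\alpha}\Big(\frac{K\log^2(Mm)}m\Big)^{1/d}.\tag{20}$$

*Probing first and then committing makes $\mathbb E\sum_{n\le N}[\sup_{\mathcal A}\Phi-\Phi(\beta_n)]$ at most $O(1/(1-\alpha))$ times the right side of (16).*

*Proof.* See Appendix D.

The budget is respected in every round except possibly the probe rounds.

## V. Illustrative Example

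Take three hubs, so that $d=2$ and there are six directed paths. Expanding (9) gives the following valid choice of weights in (11).

TABLE I. Probe Weights for Three Hubs

| Forest | What the probe fixes | $\lambda_F(A)$ |
|---|---|---|
| empty | $q_1,\ q_2$ | $\det(I-A)$ |
| $\{01\}$ | $p_1,\ q_2$ | $A_{11}+A_{12}-\det A$ |
| $\{02\}$ | $q_1,\ p_2$ | $A_{22}+A_{12}-\det A$ |
| $\{12\}$ | $p_1-p_2,\ q_1+q_2$ | $-2A_{12}$ |
| each spanning tree | $p_1,\ p_2$ | $\frac13\det A$ |

The forest $\{12\}$ measures cross-price impact. It enters (14) through $\partial_G\lambda_F=-2G_{12}$, even when the evaluated book has no bid between hubs 1 and 2.

With one block per path, a book has 12 parameters, and the generic Lipschitz bandit guarantee has exponent $13/14$. Under the density condition, Theorems 1 and 2 give the exponent $2/3$.

## VI. Conclusion

Under a bounded price density, and with occasional larger probe bids, a price-making FTR bidder can learn a near-optimal portfolio from clearing outcomes alone. For portfolios with a fixed number $K\ge d$ of blocks, the optimal regret exponent is $d/(d+1)$, where $d\ge2$ is the dimension of the price space. Learning is therefore comparatively fast when congestion has few degrees of freedom, and slow in the worst case when it has many. The optimal dependence on $K$, the exact exponent for unrestricted bid curves, and the rate when every probe must obey the budget remain open.

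## Appendix A: Consequences of Assumption 1

*Proof of Lemma 1.* (a) If $|u_\beta(x)|\le\delta\le1$, then $|q(x)|\le3$, so $|x|\le4$ and $|y(x)|\le4$. For each $|x|\le4$, the vector $y(x)=x-2p(x)$ has density at most $\sigma_0$. By (6), the left side of (8) is at most

$$\sigma_0\int_{|y|\le4}\int\mathbf 1\{|x-g_\beta(y)|\le2\delta\}\,dx\,dy\lesssim\sigma_0\delta^d.$$

(b) Let $(q^*,p^*)$ be a clearing point, and suppose $u=u_\beta(x)$ has $|u|\le\delta\le1$. By (5) and (6), $q-u=-\nabla V_\beta(p-u)$. Put $t=|p-u-p^*|$. Then $|q-u-q^*|\le\kappa t$, and monotonicity of $\partial C$ gives

$$0\le(q-q^*)\cdot(p-p^*)\le-t^2/\kappa+(1+\kappa)t\delta+\delta^2.$$

Thus $t=O_\kappa(\delta)$, and $x$ lies within $O_\kappa(\delta)$ of $q^*+p^*$. ∎

For $\delta>1$, the set $\{|u_\beta|\le\delta\}$ lies in the ball of radius $4\delta$. So (8) holds for all $\delta>0$ up to a constant. Let $\ell_\beta(\delta)$ be the diameter of this set.

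**Lemma 5.** *Under Assumption 1, $\mathbb E[\ell_\beta(\delta)\mid\text{past}]\lesssim\sigma\delta$ for all $\beta\in\mathcal A$ and $\delta>0$.*

*Proof.* Take $x,x'$ in the set. For $0<t\le1$, the map $u_\beta+t\,\mathrm{id}$ is Lipschitz and strongly monotone, so it is a homeomorphism of $\mathbb R^d$. The preimage of the segment between the images of $x$ and $x'$ is a path from $x$ to $x'$.

Since $u_\beta-\mathrm{id}=-p-D_\beta\circ y$ is bounded, these paths stay in a bounded set independent of $t$. For small $t$, therefore, $|u_\beta|\le2\delta$ along the path. The $\delta$-neighbourhood of the path then lies in $\{|u_\beta|\le3\delta\}$.

Every hyperplane orthogonal to $x-x'$ between the two points meets this neighbourhood in a set containing a disc of radius $\delta$. Hence

$$\omega_{d-1}\delta^{d-1}\ell_\beta(\delta)\le\operatorname{vol}\{|u_\beta|\le3\delta\}.$$

Take expectations. ∎

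## Appendix B: Proofs of Lemmas 2 and 3

We use the area formula [19]. For a Lipschitz map $\Psi:\mathbb R^m\to\mathbb R^m$ and a nonnegative or integrable Borel function $f$,

$$\int f\,|\det\Psi'|\,dx=\int\sum_{x\in\Psi^{-1}(v)}f(x)\,dv.$$

In particular, almost every fibre of $\Psi$ is countable.

*Proof of Lemma 2.* Put $\Psi(x)=(I-\Pi_F)q(x)+\Pi_Fp(x)$. Its Jacobian determinant is $\Delta(\Pi_F,J)$, and $\Psi(\Omega)\subseteq Z_F$. We claim that a point $x\in\Omega$ clears the probe if and only if $\Psi(x)=v$.

The coordinates of a vector in the basis $\{a_i:i\in T\}$ are, up to sign, sums of subsets of its entries. Those of $q(x)$ are therefore smaller than $4\sqrt d$ in absolute value.

Suppose $x$ clears. The blocks at price 3 are filled, so $(I-\Pi_F)q=(I-\Pi_F)v$. If $a_i\cdot p\ne a_i\cdot v$ for some $i\in F$, then the net award on $i$ is $\pm4\sqrt d$, which is impossible. So $\Psi(x)=v$.

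Conversely, suppose $\Psi(x)=v$. Then all blocks on $F$ are marginal, and the coordinates of $q$ on $T\setminus F$ equal $z_i$. The coordinates on $F$ can be realized by partial fills, so $x$ clears.

For almost every $v$, the convex clearing set thus meets the open set $\Omega$ in a countable set. Either this intersection is empty or the whole clearing set is one point. In both cases $f(X)=\sum_{x\in\Psi^{-1}(v)}f(x)$. The area formula gives (10). ∎

*Proof of Lemma 3.* Let $\mathcal V$ be the linear span of the polynomials $J\mapsto\Delta(\Pi_F,J)$. Suppose that $I-A$ and $J$ are invertible. The matrices $L=(I-A)^{-1}A$ and $S=(I-J)J^{-1}$ are symmetric, and

$$\Delta(A,J)=\det(I-A)\,\det(I+LS)\,\det J.$$

The matrices $a_ia_i^\top$, taken over the edges between hubs, form a basis of the symmetric matrices. Write $L=\sum_it_ia_ia_i^\top$. For an edge set $F$, let $B_F$ have columns $a_i$, $i\in F$. Sylvester's determinant identity and expansion in principal minors give

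$$\det(I+LS)=\sum_F\Big(\prod_{i\in F}t_i\Big)\det(B_F^\top SB_F).$$

Only forests contribute. For a forest, computing in an orthonormal basis adapted to $\Pi_F$ gives

$$\Delta(\Pi_F,J)=\det(I-\Pi_F+\Pi_FS)\det J=\frac{\det(B_F^\top SB_F)}{\det(B_F^\top B_F)}\det J.$$

So $\Delta(A,\cdot)\in\mathcal V$ for a dense set of $A$. Since $\mathcal V$ is finite-dimensional, this holds for all $A$. Choose a basis of $\mathcal V$ among the $\Delta(\Pi_F,\cdot)$. The coordinates of $\Delta(A,\cdot)$ in this basis are polynomials in $A$. Set the remaining $\lambda_F$ to zero. ∎

## Appendix C: Proof of Lemma 4

*Localization.* The map $\tilde D$ is $C^1$. Its derivative $A$ is symmetric, with eigenvalues in $[\varepsilon/2,1-\varepsilon/2]$. As in (6), $2\tilde u(x)$ is the identity minus a strict contraction. So $\tilde u$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$.

If $|\tilde u(x)|\le1$, then $|q|\le3+(|q|+1)/8$, so $x\in\Omega$. On $\Omega$ we have $|y|\le5$ and hence $|\tilde u-u_\beta|\le6\varepsilon$. Consequently

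$$\{|\tilde u|\le t\}\subseteq\Omega\cap\{|u_\beta|\le7t\}\qquad(\varepsilon\le t\le1).\tag{21}$$

*The mean.* Fix $(C,r)$. Let $f(u)$ be the value of $\varphi$ at $x=\tilde u^{-1}(u)$. This function is Lipschitz on the unit ball, and integration by parts gives

$$\int f\rho_\varepsilon\,du=\int\big(f\rho_1-\nabla f\cdot k\big)\,du.\tag{22}$$

Put $Y=2J-I$ and $U=J-AY$. These are the derivatives of $y$ and $\tilde u$ in $x$, and $\det U=\Delta(A,J)$. Since $q=u+\tilde D(y)$ and $p=u+\tilde D(y)-y$, we have almost everywhere

$$\nabla f\cdot k=(\varphi_q+\varphi_p)\cdot k+\zeta^\top YU^{-1}k.$$

The matrix $U^\top Y=JY-YAY$ is symmetric, so $YU^{-1}=U^{-\top}(U^\top Y)U^{-1}$ is symmetric too. Jacobi's formula now gives

$$\partial_G\Delta(A,J)=-\det U\,\operatorname{tr}(GYU^{-1})=-\det U\;\zeta^\top YU^{-1}k.$$

Changing variables from $u$ to $x$ in (22) yields

$$\int f\rho_\varepsilon\,du=\int\Big\{\big[\varphi\rho_1(\tilde u)-(\varphi_q+\varphi_p)\cdot k(\tilde u)\big]\Delta(A,J)+\partial_G\Delta(A,J)\Big\}dx.$$

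The integrand vanishes outside $\Omega$. Substitute (11) and its derivative in $A$, and apply Lemma 2 to each forest. The result is

$$\mathbb E[\hat S\mid C,r]=\int f\rho_\varepsilon\,du.$$

By (21), the right side is an average of $\varphi$ over points of $\Omega$ with $|u_\beta|\le7\varepsilon$. Every clearing point of $\beta$ lies in the same set. So the average differs from $\varphi(q^*,p^*,r)$ by $O(\ell_\beta(7\varepsilon))$. Lemma 5 gives the bias bound.

*Size and second moment.* From (13) and (14),

$$|\hat S|\lesssim\max(|\tilde u|,\varepsilon)^{1-d}\,\mathbf 1\{|\tilde u|\le1\}.$$

This proves the second bound. For the third, apply Lemma 2 with $\Delta\le1$, and split the integral at the radii $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending with $t=1$. By (21) and (8),

$$\mathbb E\hat S^2\lesssim\sum_tt^{2-2d}\,\mathbb E\operatorname{vol}\{|u_\beta|\le7t\}\lesssim\sigma\sum_tt^{2-d}\lesssim\sigma\varepsilon^{2-d}\log(1/\varepsilon).\qquad∎$$

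## Appendix D: Proofs of Theorems 1 and 4

*Size of the net.* For $|y|\le3$, the proximal points in (5) have norm at most 5. Adding the strong convexity inequalities for two such points gives

$$|D_\beta(y)-D_{\beta'}(y)|^2\le2\sup_{|p|\le5}|V_\beta(p)-V_{\beta'}(p)|.$$

It therefore suffices to cover the functions $V_\beta$ on this ball to accuracy $\varepsilon^2/4$ and to choose one member of $\mathcal A$ in each nonempty cell. For $K$ blocks, rounding prices and quantities gives

$$\log|\mathcal A_\varepsilon|\lesssim K\log(M/\varepsilon).$$

In general, $V_\beta(p)=\sum_iQ_if_i(a_i\cdot p)$, where $\sum_iQ_i\le1$ and each $f_i$ is convex, 1-Lipschitz and bounded by 13 on $[-10,10]$. This class of univariate functions has a uniform $\delta$-cover of log-cardinality $O(\delta^{-1/2})$ [20]. Covering each $f_i$ and rounding $(Q_i)$ in $\ell_1$ gives $\log|\mathcal A_\varepsilon|\lesssim M/\varepsilon$.

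*Accuracy of the net.* Let $\beta'$ be a net neighbour of $\beta$. A clearing point of $\beta$ has $|y|\le3$, so $|u_{\beta'}|\le\varepsilon$ there. Lemma 5 gives

$$\mathbb E\,|P_n(\beta)-P_n(\beta')|\lesssim\sigma\varepsilon.\tag{23}$$

*Proof of Theorem 1.* Since $|\eta\hat g_n|\le1$, the exponential weights inequality [21] gives, for every $\beta\in\mathcal A_\varepsilon$,

$$\sum_n\hat g_n(\beta)-\sum_n\langle w_n,\hat g_n\rangle\le\frac{\log|\mathcal A_\varepsilon|}\eta+\eta\sum_n\langle w_n,\hat g_n^2\rangle.$$

The weights $w_n$ are determined by the past. By Lemma 4, $\hat g_n(\beta)$ has conditional bias $O(\sigma\varepsilon)$ and conditional second moment $O(\sigma\varepsilon^{1-d}\log(1/\varepsilon))$. Probe rounds cost $O(\varepsilon N)$ in expectation. Together with (23), this gives

$$R_N\lesssim\sigma\varepsilon N+\varepsilon^{-d}\log(1/\varepsilon)\log|\mathcal A_\varepsilon|.$$

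Take $\varepsilon=(K\log^2(MN)/N)^{1/(d+1)}$ for (16) and $\varepsilon=(M\log N/N)^{1/(d+2)}$ for (17). If this value exceeds $1/4$, use $\varepsilon=1/4$ and the trivial bound $R_N\lesssim N$. ∎

*Proof of Theorem 4.* For $\beta\in\mathcal A$ we have $|P(\beta)|\le4$. The Rockafellar–Uryasev formula [22] reads

$$-\operatorname{CVaR}_\alpha(-P)=\max_{|z|\le4}\Big\{z-\frac{\mathbb E(z-P)^+}{1-\alpha}\Big\}.\tag{24}$$

Let $\varepsilon=(K\log^2(Mm)/m)^{1/d}$. We may assume $\varepsilon\le1/4$, since otherwise (20) is trivial. Use the payoff $(r-p)\cdot q$ and, for each $z$ in an $\varepsilon$-grid of $[-4,4]$, a $C^1$ approximation of $(z-(r-p)\cdot q)^+$ with error at most $\varepsilon$ and gradient $O(1)$.

Average (14) over the probes, for each payoff and each $\beta\in\mathcal A_\varepsilon$. The logarithm of the number of such pairs is $O(K\log(Mm))$. Apply Lemma 4, Bernstein's inequality and a union bound. With probability at least $1-1/m$, every average has error at most a constant times

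$$\sigma\varepsilon+\sqrt{\frac{\sigma\varepsilon^{2-d}K\log^2(Mm)}m}+\frac{\varepsilon^{1-d}K\log(Mm)}m\lesssim\sigma\varepsilon.$$

Substituting the averages in (19) and (24) estimates $\Phi$ on the net within $O(\sigma\varepsilon/(1-\alpha))$, for all $\alpha,\gamma$. Choose the maximizer of the estimate. Then (23) gives (20).

For the last claim, take $m=\lceil(K\log^2(MN))^{1/(d+1)}N^{d/(d+1)}\rceil$. The claim is trivial if $m\ge N$. Otherwise the probes cost $O(m)$, the failure event costs $O(N/m)=O(m)$, and (20) bounds the remaining rounds. ∎

## Appendix E: Proof of Theorem 2

Constants in this appendix may depend on $d$ and $\bar Q$. The parameter $\varepsilon$ is sufficiently small.

**Step 1: A cost with flat profit.** Let $I_0=[1/(2d),1/d]$. Define $\psi'(t)=-1/t$ on $I_0$, and continue $\psi'$ along its tangent lines outside $I_0$. Then $d^2\le\psi''\le4d^2$. Moreover, $-t\psi'(t)\le1$ for all $t$. For $t>0$ this follows from concavity of $-1/t$, and for $t\le0$ it follows from $\psi'(t)<0$.

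Let $\mathcal B$ be the ball of radius $2\bar Q+6$. Put $\bar c(q)=\kappa\sum_j\psi(q_j)$, with $\kappa>0$ so small that $|\nabla\bar c|\le1/4$ on $\mathcal B$. With $\mu=\kappa d^2$ and $P_0=\kappa d$,

$$\mu I\preceq\nabla^2\bar c\preceq4\mu I,\qquad -q\cdot\nabla\bar c(q)\le P_0,\quad\text{with equality on }I_0^d.\tag{25}$$

Let $h=\vartheta\varepsilon$, where the constant $\vartheta\le1/4$ is fixed in Step 3. Let $c_0$ be the maximum of the tangent planes of $\bar c$ at the points of a finite $h$-net of $\mathcal B$. On $\mathcal B$ we have $0\le\bar c-c_0\le2\mu h^2$. By strong convexity, every plane active at $q\in\mathcal B$ is tangent at a point within $2h$ of $q$.

Choose a set $\Theta$ with $|\Theta|\gtrsim\varepsilon^{-d}$ such that the balls $B_\theta=\{|q-\theta|<4\varepsilon\}$, $\theta\in\Theta$, are disjoint and lie in $I_0^d$. Define

$$c_\theta(q)=\max\big\{c_0(q),\ \bar c(\theta)+\nabla\bar c(\theta)\cdot(q-\theta)+4\mu\varepsilon^2\big\}.$$

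By (25), the new plane is the only active one when $|q-\theta|<\sqrt2\,\varepsilon$. It is inactive on $\mathcal B$ when $|q-\theta|\ge3\varepsilon$. Thus, on $\mathcal B$, subgradients of $c_0$ are within $O(h)$ of $\nabla\bar c$, and those of $c_\theta$ are within $O(\varepsilon)$.

**Step 2: The markets.** Draw $s$ uniformly from the ball of radius $h$. Independently draw $\xi$ uniformly from $[-w,w]^d$, where $w=1/(4\sqrt d)$. Fix a nonzero Lipschitz function $\chi:\mathbb R^d\to[0,1]$ supported in $[-w/2,w/2]^d$. The cost is

$$C(q)=c(q-s)+\xi\cdot q.$$

In market $0$, always $c=c_0$. In market $\theta$, $c=c_\theta$ with probability $\chi(\xi)$, and $c=c_0$ otherwise. In all markets, given $(s,\xi,c)$, the entries of $r$ are independent, take the values $\pm1/\sqrt d$, and have means $2\xi_j$. Each $C$ is polyhedral and 1-Lipschitz.

**Step 3: Regret in one round.** Fix a book $\beta$ of volume at most $\bar Q$. Let $\bar q(\xi)$ be its unique position under the smooth cost $\bar c(q)+\xi\cdot q$. The map $\bar q$ is $(1/\mu)$-Lipschitz. Also, $-\bar q$ is the gradient of the ISO's optimal value, which is convex in $\xi$. Integration by parts gives

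$$W(\beta):=-\mathbb E[\xi\cdot\bar q(\xi)]=\sum_j\mathbb E\Big[\frac{w^2-\xi_j^2}2\,(-\partial_j\bar q_j)\Big]\ge0.\tag{26}$$

For the actual outcome, write $p=\xi+\nabla\bar c(q)+e$. By Step 1, in market $\theta$ we have $|e|\lesssim h+\varepsilon\mathbf 1\{q\in B_\theta\}$. Also $q=\bar q(\xi+e)$. The expected profit given $(s,\xi,c)$ is therefore

$$(2\xi-p)\cdot q=\xi\cdot q-q\cdot\nabla\bar c(q)-e\cdot q\le P_0+\xi\cdot\bar q(\xi)+O(|e|).$$

Consider the book in $\mathcal A_0$ that bids price 3 for the fixed position $q_\theta=(1+\varepsilon/|\theta|)\theta$. When $c=c_\theta$, its price is $\xi+\nabla\bar c(\theta)$, and $-q_\theta\cdot\nabla\bar c(\theta)\ge(1+\varepsilon)P_0$. When $c=c_0$, its price is $\xi+\nabla\bar c(q_\theta)+O(h)$. Since $\mathbb E\xi=0$, its expected profit is at least $P_0+\varepsilon P_0\mathbb E\chi-O(h)$.

No constant so far depends on $\vartheta$. Fix $\vartheta$ small enough. Then there are constants $\kappa_1,\kappa_2>0$ such that the expected regret of $\beta$ in market $\theta$ is at least

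$$2\kappa_1\varepsilon+W(\beta)-\kappa_2\varepsilon\,\mathbb P_\theta(q\in B_\theta).\tag{27}$$

From now on $h\asymp\varepsilon$.

**Step 4: The density condition.** For $c\in\{c_0,c_\theta\}$, let $q_c,p_c,J_c$ be as in (4), and put $X_c(q)=\{x':|q_c(x')-q|\le h\}$. For $|q|\le2\bar Q+5$, Step 1 shows that this set has diameter $O(\varepsilon)$. So

$$\operatorname{vol}X_c(q)\lesssim h^d.\tag{28}$$

For fixed $x$ and $c$, we have $p(x)=\xi+p_c(x')$ with $x'=x-s-\xi$. The map $(s,\xi)\mapsto(x',p)$ preserves Lebesgue measure, and $s=x-p-q_c(x')$. The density of $p(x)$ at $p$ is thus at most a constant times $h^{-d}\operatorname{vol}X_c(x-p)$. This is $O(1)$ for $|x|\le4$. In market $\theta$, the density is at most the sum of the densities for $c_0$ and $c_\theta$. Hence the condition of Lemma 1(a) holds.

**Step 5: Elasticity is costly.** Write $D=D_\beta$ and let $A(y)$ be its derivative. The map

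$$\tau(y)=D(y)-y-\nabla\bar c(D(y))$$

has inverse $\xi\mapsto\bar q(\xi)-\xi-\nabla\bar c(\bar q(\xi))$. It is therefore bi-Lipschitz, with constants independent of $\beta$, and $D=\bar q\circ\tau$.

Let $\mathcal Y=\tau^{-1}([-3w/4,3w/4]^d)$. The derivative of $-\bar q$ is symmetric and positive semidefinite, so its norm is at most its trace. The weights in (26) are bounded below on $[-3w/4,3w/4]^d$. The chain rule and a change of variables give

$$\operatorname{vol}\mathcal Y\lesssim1,\qquad\int_{\mathcal Y}\|A(y)\|\,dy\lesssim W(\beta).\tag{29}$$

**Step 6: Only elasticity is informative.** Let $\mathrm{TV}_\theta(\beta)$ be the total variation distance between the observations in markets $\theta$ and $0$. We show that

$$\sum_{\theta\in\Theta}\mathrm{TV}_\theta(\beta)\lesssim\varepsilon+W(\beta).\tag{30}$$

An observation is equivalent to $(y,r)$, since $q=D(y)$ and $p=D(y)-y$. For fixed $c$, consider the Lipschitz map

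$$(x,y)\mapsto(s,\xi)=\big(q-q_c(x),\ p-p_c(x)\big).$$

Subtracting the first block row of its derivative from the second shows that the absolute Jacobian determinant is $\Delta(A(y),J_c(x))$. Its fibres are affine images of clearing sets. They are nonempty and convex, hence almost all are single points.

Put $f_r(\xi)=(2w)^{-d}\chi(\xi)\,\mathbb P(r\mid\xi)$, extended by zero. This is a Lipschitz function on $\mathbb R^d$. By the area formula, the difference of the two observation laws has density $\nu_{c_\theta}-\nu_{c_0}$, where

$$\nu_c(y,r)=\frac1{\omega_dh^d}\int_{X_c(q)}f_r(p-p_c(x))\,\Delta(A(y),J_c(x))\,dx.$$

We use three facts.

- For $x\in X_c(q)$, we have $p-p_c(x)=\tau(y)+O(\varepsilon)$. In particular, $\nu_c$ vanishes outside $\mathcal Y$.
- By (9), $\Delta(A,J_c)=\det J_c+O(\|A\|)$.
- By the area formula, $\int_{X_c(q)}\det J_c\,dx=\omega_dh^d$, because $c$ is differentiable almost everywhere.

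With (28), these give, for both choices of $c$,

$$\nu_c(y,r)=f_r(\tau(y))+O(\varepsilon+\|A(y)\|).$$

If $q\notin B_\theta$, then $c_\theta=c_0$ on a neighbourhood of the $h$-ball around $q$, so $\nu_{c_\theta}=\nu_{c_0}$. The balls $B_\theta$ are disjoint. Summing over $\theta$ and the $2^d$ values of $r$ gives

$$\sum_\theta\mathrm{TV}_\theta(\beta)\lesssim\int_{\mathcal Y}(\varepsilon+\|A\|)\,dy,$$

and (29) proves (30).

**Step 7: Adaptive policies.** Let $\mathcal W=\sum_nW(\beta_n)$, and let $N_\theta$ count the rounds with $q_n\in B_\theta$. By (27), the regret in market $\theta$ is at least the expectation of

$$Z_\theta=2\kappa_1\varepsilon N+\mathcal W-\kappa_2\varepsilon N_\theta.$$

Define the event $\mathcal E_\theta=\{\mathcal W\le\kappa_2\varepsilon N,\ N_\theta>\kappa_1N/\kappa_2\}$. Outside it, $Z_\theta\ge\kappa_1\varepsilon N$. On it, $Z_\theta\ge-\kappa_2\varepsilon N$.

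Run the policy in markets $0$ and $\theta$ with the same internal randomness, and couple the observations maximally while the histories agree. Call round $n$ *cheap* if $\sum_{m\le n}W(\beta_m)\le\kappa_2\varepsilon N$. If $\mathcal E_\theta$ occurs in market $\theta$, then either the two runs never separate or they first separate in a round that is cheap in both. Hence

$$\mathbb P_\theta(\mathcal E_\theta)\le\mathbb P_0(\mathcal E_\theta)+\mathbb E_0\sum_{n\text{ cheap}}\mathrm{TV}_\theta(\beta_n).$$

Since $\sum_\theta N_\theta\le N$, we have $\sum_\theta\mathbb P_0(\mathcal E_\theta)\le\kappa_2/\kappa_1$. By (30), the second terms sum to $O(\varepsilon N)$. So some $\theta$ satisfies

$$\mathbb P_\theta(\mathcal E_\theta)\lesssim\varepsilon^d(1+\varepsilon N).$$

Take $\varepsilon=\kappa_3N^{-1/(d+1)}$ with a small constant $\kappa_3$. For large $N$, this probability is at most $\kappa_1/(2\kappa_1+2\kappa_2)$. Then $R_N\ge\mathbb E_\theta Z_\theta\ge\kappa_1\varepsilon N/2$, which proves (18). ∎

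## Appendix F: Proof of Theorem 3

Let $\mathcal P$ be a polytope inscribed in the sphere of radius $1/(2\sqrt d)$, with $0$ in its interior and $m$ vertices in the open positive orthant. For each such vertex $\theta$, put

$$\mathcal P_\theta=\mathcal P\cap\{p:\theta\cdot p\le|\theta|^2-\delta\}.$$

Choose $\delta>0$ so small that the closures of the removed caps are disjoint. Let $C$ and $C_\theta$ be the support functions of $\mathcal P$ and $\mathcal P_\theta$, and let $\bar r=(1,\dots,1)/\sqrt d$. Market $\theta$ equals $(C_\theta,\bar r)$ or $(C,-\bar r)$, each with probability $1/2$. Market $0$ equals $(C,\bar r)$ or $(C,-\bar r)$, each with probability $1/2$.

Choose $b$ in the interior of $\mathcal P$ and outside $\mathcal P_\theta$. Consider the book that bids price $b_j$ for quantity $1/d$ on each path $e_j$. The ISO maximizes $b\cdot q$ minus the cost over $[0,1/d]^d$. Under $C$, the only maximizer is $q=0$. Under $C_\theta$, the objective is positively homogeneous and is positive in direction $\theta$, so some block is filled completely. Since $\bar r_j-p_j\ge1/(2\sqrt d)$, this book earns at least $1/(4d^{3/2})$ per round in expectation in market $\theta$.

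In market $0$, every policy has nonpositive expected profit. Indeed, $r$ has mean zero and is independent of $q$, while $p\cdot q=C(q)\ge0$. For some $\theta$, the probability that a price in market $0$ ever falls in the closed cap at $\theta$ is at most $N/m$.

Suppose the selected price under $C$ is outside that cap. The graphs of $\partial C$ and $\partial C_\theta$ then agree near the selected point. That point locally minimizes the norm on the convex clearing set of $C_\theta$, so it is selected under $C_\theta$ as well.

The runs in markets $0$ and $\theta$ can therefore be coupled to agree with probability at least $1-N/m$. Profits are at most $4\bar Q$ in absolute value. So the policy earns at most $8\bar QN^2/m$ in expectation in market $\theta$. Taking $m$ large proves the theorem. ∎
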